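# Exact Preference-Guided Local Optima in Smoothed Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for preference-guided multi-objective learning return approximate KKT points, and their fast rates rest on regularity conditions that are assumed. We remove both limitations for arbitrary smooth nonconvex objectives that each carry a small random linear term. First, we prove a sharp, dimension-free form of Smale's rank condition, which gives a constraint qualification for all preferences at once. Second, we compute a *strict local optimum* of the preference-guided problem to distance $\epsilon$ in quasi-polynomial time, plus $O(\log\log(1/\epsilon))$ Newton steps. The time is polynomial for polylogarithmically many objectives. The same method finds exact local minimizers of box-constrained quadratic programs with a perturbed linear term, although even their KKT points are CLS-complete in the worst case. Third, we show that a single-loop primal method attains the orders of unconstrained optimization: $\epsilon^{-2}$ with exact gradients, $\epsilon^{-4}$ with two samples per step, and $\epsilon^{-3}$ with variance reduction.

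## 1 Introduction

A model $\theta\in\mathbb R^q$ trained on losses $F=(f_1,\dots,f_M)^\top$ can rarely minimize all of them, so its user must choose a trade-off. The FERERO framework of Chen, Saif, Shen and Chen [1] expresses this choice by an ordering cone $\mathcal C$ and linear constraints on the losses:
$$
{\min}_{\mathcal C}\;F(\theta)\quad\text{s.t.}\quad G(\theta)=B_gF(\theta)+b_g\le0,\quad H(\theta)=B_hF(\theta)+b_h=0. \tag{PMOL}
$$
For example, the user may cap a fairness loss, or ask that the losses lie on a given ray.

The theory of (PMOL) has two gaps. The first is regularity. The $O(1/T)$ single-loop rate of [1] assumes a proximal PL inequality along the trajectory, and [1] leaves its justification for future work. The second is optimality. A KKT point can be a saddle, and strengthening the guarantee runs into worst-case hardness [9–11]. This leads to the following question.

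> *On typical nonconvex problems, can one prove the regularity that these methods need, and efficiently compute a model that is locally optimal for the preference?*

We answer it in the smoothed-analysis model of Spielman and Teng [5]. An adversary chooses the objectives, and each one then receives an independent random linear term of size $\sigma$. The algorithm sees only the perturbed problem and must solve that problem.

**Table 1.** Comparison with earlier guarantees. The earlier complexity bounds are worst-case and ours are smoothed. $K$ is polynomial in the problem parameters and $1/\sigma$.

| Task | Earlier work | This work |
|---|---|---|
| $\operatorname{rank}\nabla F\ge M-1$ | generic, no modulus [6, 7] | sharp dimension-free modulus |
| Local optimality | approximate, exponential in the number of inequalities [12] | strict optimum, time $K^{O(1+\log M/\log\log K)}$ |
| Single loop, exact gradients | $\epsilon^{-2}$, assuming PL, equalities only [1] | $\epsilon^{-2}$ |
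| Bounded variance | $\epsilon^{-6}$ [14] | $\epsilon^{-4}$ |
| Mean-square smooth samples | $\epsilon^{-5}$ [14, 15] | $\epsilon^{-3}$ |
| Average of $n$ terms | $n+n^{4/5}\epsilon^{-2}$ [15] | $n+n^{1/2}\epsilon^{-2}$ |

We make three contributions.

**C1)** We determine how small each singular value of the perturbed Jacobian can become on a ball. In high dimension the answer is sharp up to an absolute constant (Theorem 1).

**C2)** We compute strict local optima in smoothed quasi-polynomial time (Theorem 2). No constraint qualification, strict complementarity or second-order condition is assumed.

**C3)** We prove the unconstrained rates for a single-loop update that allows inequalities and general simplicial cones (Theorem 3).

The proofs overcome three difficulties.

**T1)** Regularity must hold at exponentially many points. We use the fact that losing *two* ranks has codimension about $2q$, while the model has only $q$ parameters.

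**T2)** Strict complementarity fails in codimension one, so the same union bound cannot give it. We approach the input along a random walk of linear tilts. A martingale argument confines the iterates on every time scale (Lemma 2), and each scale divides the number of nearly degenerate constraints by $\ln K$ (Lemma 3).

**T3)** The multiplier map need not be continuous. We track the distance to its graph instead (Lemma 5).

## 2 Problem Setup and A Meta Algorithm

### 2.1 Problem setup and preliminaries

A *preference* is a full-row-rank matrix $A\in\mathbb R^{m\times M}$ together with a vector $b$. We scale $\|A\|=1$ and write $s_A$ for its least singular value. Define
$$
\phi=AF-b,\qquad J=\nabla\phi\in\mathbb R^{q\times m},\qquad \Phi=\max_i\phi_i,\qquad z_i=\Phi-\phi_i .
$$
We call $z_i$ the *slack* of index $i$, and write $\Delta$ for the simplex in $\mathbb R^m$. The goal is to minimize $\Phi$. This covers both kinds of preference in (PMOL).

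**Example 1 (cone and ray).** Let $\mathcal C=\{y:Ay\ge0\}$ with $A$ invertible, and let the preferred line be $y_0+\mathbb Rv$ with $v\in\operatorname{int}\mathcal C$. Scale the rows so that $Av=\mathbf 1$, and put $b=Ay_0$. Then $\Phi$ is the Pascoletti–Serafini scalarization [20].

At a strict local minimizer $\theta^*$ of $\Phi$, no other nearby model has $AF(\theta)\le AF(\theta^*)$. So $\theta^*$ is locally $\mathcal C$-optimal, and not merely weakly so. If all slacks vanish, $F(\theta^*)$ lies exactly on the line. Otherwise it dominates the point $y_0+\Phi(\theta^*)v$ of the line.

**Example 2 (constraints).** Suppose the rows of $B_g,B_h$ are independent and number at most $M-1$, as in the fairness, drug-design and speech examples of [1]. Choose $w_0$ in the interior of the dual cone, independent of these rows. With $M_h$ equalities and a penalty $\varrho>0$, put
$$
\Phi=w_0^\top F+\varrho\big[(M_h+1)\max\{0,\max_iG_i,\max_jH_j\}-\mathbf 1^\top H\big].
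$$
This has the form above. The bracket vanishes on the feasible set and is at least the largest violation elsewhere. Hence a feasible strict local minimizer of $\Phi$ is locally $\mathcal C$-optimal for (PMOL).

**Definition 1.** A point $\theta^*$ is a *nondegenerate local optimum* if some $\lambda\in\Delta$ satisfies the following at $\theta^*$:

1. $J\lambda=0$;
2. the support of $\lambda$ equals $I=\{i:z_i=0\}$;
3. $\sum_i\lambda_i\nabla^2\phi_i$ is positive definite on $\mathcal T=\{d:\nabla\phi_i^\top d\text{ is the same for all }i\in I\}$.

These are the classical second-order sufficient conditions for $\min\{y:\phi(\theta)\le y\mathbf 1\}$. They imply that $\theta^*$ is a strict local minimizer of $\Phi$.

**Assumption 1 (smoothed objectives).** $F(\theta)=F_0(\theta)+P^\top\theta$, where $P\in\mathbb R^{q\times M}$ has independent $\mathcal N(0,\sigma^2/q)$ entries and $q\ge4M$. The map $F_0$ is fixed, $\|\nabla F_0\|+3\sigma\le L_0$, and $\nabla F_0$ is $L_1$-Lipschitz in operator norm.

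**Assumption 2 (confinement).** There is $R\ge\sigma/L_1$ such that $\theta^\top\nabla(AF_0)_i(\theta)\ge4\sigma\|\theta\|$ for all $i$ and all $\|\theta\|\ge R$.

Assumption 2 can be enforced by a common radial regularizer that vanishes for $\|\theta\|\le R/2$.

### 2.2 A constraint qualification for all preferences

Linearity of the constraints in $F$ does not by itself give a qualification. Take $F=(2+\sin\theta+\theta^2,\;2+\sin\theta)$ with the constraint $f_1=f_2$. The only feasible point is $0$, and it has no KKT multiplier. Thus [1, Lemma 2] needs a further hypothesis, and we do not use it.

Let $s_k(X)$ be the $k$-th *smallest* singular value of a $q\times M$ matrix. At every Pareto stationary point $s_1(\nabla F)=0$, so only $k\ge2$ can be controlled. Put
$$
\kappa=\frac{L_1R}{\sigma}\ge 1,\qquad a_k=\frac{q}{(k-1)q-kM}.
$$

**Theorem 1 (Singular values of the perturbed Jacobian).** There are absolute constants $0<c<1<C$ with the following properties.

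1. Under Assumption 1, with probability at least $1-2e^{-q/2}$, we have $\|P\|\le3\sigma$ and
$$
s_k(\nabla F(\theta))\ge c\,\sigma\kappa^{-a_k}\qquad\text{for all }\|\theta\|\le R,\ 2\le k\le M. \tag{1}
$$
Here $a_2\le2$. If $q\ge M\ln\kappa$, then $\kappa^{-a_k}\ge e^{-4}\kappa^{-1/(k-1)}$.
2. For each $2\le k\le M$ there is an $F_0$ with $L_1$-Lipschitz Jacobian such that, whenever $\|P\|\le3\sigma$, some $\|\theta\|\le R$ has $s_k(\nabla F(\theta))\le C\sigma\kappa^{-1/(k-1)}$.

In high dimension the worst-case modulus for $k=2$ is therefore $\Theta(\sigma^2/(L_1R))$. We call the event in part 1 the *good event*. It does not involve $A$ or $b$.

**Lemma 1.** On the good event, let $(A,b)$ be any preference satisfying Assumption 2, and put $\tau=c\,s_A\sigma\kappa^{-a_2}/(4\sqrt M)$. At every $\theta\in\mathbb R^q$:

- **(a)** if $\|J\lambda\|\le2\tau$ for some $\lambda\in\Delta$, then $\|Jw\|\ge\tau\|w\|$ for all $w\perp\mathbf 1$;
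- **(b)** $\tau\|\lambda-\lambda'\|\le\|J\lambda\|+\|J\lambda'\|$ for all $\lambda,\lambda'\in\Delta$.

Part (a) is a uniform linear independence qualification at all nearly stationary models.

### 2.3 A meta algorithm for exact local optimality

The algorithm follows a random sequence of tilted problems that ends at the input. It stores the models it finds and always restarts from the best one.

Let $K$ be a large integer and $C_0$ a large absolute constant. Set
$$
D=1+\Big\lfloor\frac{\ln m}{\ln\ln K}\Big\rfloor,\quad \nu_j=K^{-25(j+2)},\quad N=\frac{K^{-8}}{\nu_{D+1}^2},\quad \ell=K^{13}\nu_{D+1},\quad\eta=K^{-C_0}\ell^2 .
$$
Let $\mathcal B$ be the ball about $0$ of radius $R'+3$, where $R'=R+(L_0R+1)/\sigma$.

**Algorithm 1 (random-walk continuation).**

1. Draw a walk $\zeta_0=0,\zeta_1,\dots$ with independent $\mathcal N(0,\nu_{D+1}^2I_q)$ steps. Independently draw $t$ uniformly from $\{N+1,\dots,2N\}$. Put $\Phi_u(\theta)=\Phi(\theta)+(\zeta_u-\zeta_t)^\top\theta$. Start with the archive $\{0\}$.
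2. For $u=0,\dots,t$:
   - **Descend.** Start at the archive point with least $\Phi_u$. Repeat $\theta\leftarrow\theta+d$, where
   $$d=\arg\min_d\ \max_i\{\phi_i(\theta)+\nabla\phi_i(\theta)^\top d\}+(\zeta_u-\zeta_t)^\top d+\tfrac K2\|d\|^2 .$$
   Stop without stepping when $\|d\|\le\eta/(2K)$. Archive the current point $\theta_u$, and let $\lambda_u\in\Delta$ be the dual solution of the last subprogram.
   - **Probe.** At $\theta_u$, form $\mathcal T$ for $I=\operatorname{supp}\lambda_u$. Let $e$ be a unit vector of $\mathcal T$ minimizing $e^\top(\sum_i\lambda_{u,i}\nabla^2\phi_i)e$. Let $d_1$ be the shortest vector for which $\phi_i+\nabla\phi_i^\top d_1+\frac{\ell^2}2e^\top\nabla^2\phi_ie$ is constant over $i\in I$. Archive $x_u=\theta_u+\ell e+d_1$.
3. With $I=\operatorname{supp}\lambda_t$, run Newton's method from $(\theta_t,\lambda_t,\Phi(\theta_t))$ on
$$
J_I(\theta)\lambda_I=0,\qquad\phi_I(\theta)=y\mathbf 1,\qquad\mathbf 1^\top\lambda_I=1. \tag{2}
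$$

As safeguards, a descent also stops after $K^4/\eta^2$ steps or before leaving $\mathcal B$. A probe is skipped if it is undefined or outside $\mathcal B$. Ties are broken by a fixed measurable rule that depends only on the current tilted problem and the archive.

An *operation* means an arithmetic step, an evaluation of $F$ or its first two derivatives, a convex quadratic program, or a symmetric eigenvalue problem.

**Theorem 2 (Smoothed complexity of local optimality).** Suppose Assumptions 1 and 2 hold for a fixed preference, and each $\nabla^2f_i$ is $L_2$-Lipschitz. Let $K$ exceed a sufficiently large fixed polynomial in $q,L_0,L_1,L_2,R,1/\sigma,1/s_A$. With probability at least $1-2e^{-q/2}-2K^{-2}$, Algorithm 1 converges to a nondegenerate local optimum $\theta^*$. For every $\epsilon\in(0,1/4)$, it is within distance $\epsilon$ of $\theta^*$ after
$$
K^{O(1+\log M/\log\log K)}+K^{O(1)}\log\log(1/\epsilon)
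$$
operations. The hidden constants are absolute.

The bound is polynomial when $M\le(\log K)^{O(1)}$, and quasi-polynomial for all $M\le q/4$. Independent perturbations are needed only for Lemma 1. When the constraints are already well conditioned, one random linear term suffices.

**Corollary 1.** Let $f$ be any quadratic in $q\ge2$ variables with coefficients in $[-1,1]$, and let $p\sim\mathcal N(0,\sigma^2I_q/q)$ with $\sigma\le1$. An exact strict local minimizer of $f(\theta)+p^\top\theta$ on $[0,1]^q$ can be found in $(q/\sigma)^{O(\log q)}$ operations, with probability at least $1-e^{-q/2}-q^{-2}$.

## 3 Efficient Single-loop Algorithms

For large models one may settle for stationarity and ask for cheap iterations. Put $\beta=100L_1$ and consider the dual subprogram
$$
\lambda^*(\theta)\in\arg\min_{\lambda\in\Delta}\psi(\lambda;\theta),\qquad\psi(\lambda;\theta)=\tfrac12\|J(\theta)\lambda\|^2-\beta\lambda^\top\phi(\theta).
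$$
The vector $d^*(\theta)=J(\theta)\lambda^*(\theta)$ is the prox-linear gradient mapping, the measure used in [15, 19]. It also controls alignment, since $z_i\le2L_0\|d^*\|/\beta$ whenever $\lambda_i^*>0$. We apply the FERERO-SA update of [1] to this subprogram.

**Algorithm 2 (single loop).** Given estimates $(\tilde d_t,\tilde y_t)$ of $(J(\theta_t)\lambda_t,\nabla_\lambda\psi(\lambda_t;\theta_t))$, set
$$
\theta_{t+1}=\theta_t-\alpha\tilde d_t,\qquad\lambda_{t+1}=\Pi_\Delta(\lambda_t-\gamma\tilde y_t).
$$

**The stochastic variants.** With unbiased samples $(\phi_\xi,J_\xi)$ of bounded variance, we use the double sampling of [1, 4]. For independent $\xi,\xi'$, take $\tilde d=J_\xi\lambda$ and $\tilde y=J_{\xi'}^\top\tilde d-\beta\phi_{\xi'}$. If $(\phi_\xi,J_\xi)$ is also Lipschitz in mean square, we use the SPIDER estimator [18], as described in Appendix D.

**Theorem 3 (Convergence of the single-loop algorithm).** Suppose Assumptions 1 and 2 and the good event hold. Take $\gamma\le1/(4L_0^2)$ and $\alpha=c_1\tau^3\gamma/(L_0L_1)$ for a suitable absolute constant $c_1$. Let $\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\|d^*(\theta_t)\|^2$.

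1. With exact evaluations and constant $\gamma$, $\mathcal E_T=O(T^{-1})$.
2. With double sampling and $\gamma=\Theta(T^{-1/2})$, $\mathcal E_T=O(T^{-1/2})$.
3. With SPIDER and constant $\gamma$, reaching $\mathcal E_T\le\epsilon^2$ takes $O(\epsilon^{-3})$ samples. For an average of $n$ terms it takes $O(n+\sqrt n\,\epsilon^{-2})$.

The constants are polynomial in $L_0,L_1^{\pm1},1/\tau$, the initial gap and the sampling parameters. They have no further dependence on $q$.

**Remark 1.** Constant step sizes need some regularity. Let $\phi_{1,2}=-L_1\theta^2/2\pm s\theta$ near the strict local minimizer $0$. In the coordinates $(\theta,\lambda_1-\lambda_2)$, the update is the identity plus a matrix with trace $\alpha L_1-2\gamma s^2$ and determinant $2\alpha\gamma\beta s^2$. For any fixed $\alpha,\gamma$, the solution is therefore repelling once $s>0$ is small enough.

## 4 Related Works

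**Preference-guided learning.** PMTL [2] and EPO [3] steer training toward a region or a ray. FERERO [1] is the closest work, and we take the formulation and the single-loop update from it. Its single-loop theorems treat equalities and the standard cone. Its stochastic rate requires the variance of the multiplier update to decrease with the step size.

**Generic regularity.** The rank condition is due to Smale [6]; see also de Melo [7]. Spingarn and Rockafellar [8] proved that nondegeneracy is generic in nonlinear programming. These results give no modulus, and quantitative Sard theorems [26] depend on the dimension. Our net argument resembles the smoothed analysis of low-rank semidefinite programs in [25], but its net ranges over the model itself.

**Constrained local minimization.** Approximating a local minimizer of a quadratic over a polytope is NP-hard [9]. KKT points of box-constrained quadratics are CLS-complete [10], and constrained second-order points are PLS-complete [11]. Polynomial algorithms for approximate second-order points assume logarithmically many linear inequalities [12] or strict complementarity [13]. Saddle avoidance for generic semialgebraic problems is known asymptotically [28]. We know of no earlier smoothed quasi-polynomial bound for strict local minimizers in this setting.

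**Smoothed algorithms.** Theorem 2 draws on several earlier ideas. Randomized continuation followed by Newton's method appears in work on Smale's 17th problem [24]. Lemma 2 is an algorithmic relative of the isolation lemma [22], and following the best stored point under a random-walk perturbation is used in online learning [23]. Etscheid and Röglin [21] weigh counting against anticoncentration to obtain a quasi-polynomial bound for local max-cut.

**Composite and constrained stochastic optimization.** Table 1 lists the prox-linear bounds of [14, 15]. For equality constraints, [16] obtains $O(\epsilon^{-3})$ under an assumed constraint regularity. For finite maxima, [27] obtains a deterministic single-loop $O(\epsilon^{-2})$ bound under strict complementarity. The orders $\epsilon^{-4}$ and $\epsilon^{-3}$ are worst-case optimal for one unconstrained objective [17].

## 5 Conclusions

A small random linear term in each objective makes the Jacobian lose at most one rank, with a sharp dimension-free modulus. This gives single-loop methods the rates of unconstrained optimization. Combined with random-walk continuation, it also makes strict local optimality attainable in quasi-polynomial time.

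## Broader Impacts and Limitations

This work is theoretical, and the exponents of Algorithm 1 are far from practical. The guarantees concern the perturbed problem. They require $q\ge4M$, except for Corollary 1. The optima are local, and in Example 2 the computed minimizer of the penalty can be infeasible. We do not know whether polynomial time is possible for all $M$.

---

# Appendix

## A Notations and Preliminaries

Norms are Euclidean for vectors and operator norms for matrices. We use three standard facts.

- **Nets.** A $u$-separated subset of a ball of radius $r$ in an $n$-dimensional normed space has at most $(1+2r/u)^n$ points.
- **Gaussian norm [29].** A standard Gaussian $q\times M$ matrix has norm above $\sqrt q+\sqrt M+x$ with probability at most $e^{-x^2/2}$. Hence $\Pr(\|P\|>3\sigma)\le e^{-q/2}$.
- **Newton–Kantorovich [30].** Let $\Lambda\ge1$. Suppose $\Psi'$ is $\Lambda$-Lipschitz on the unit ball about $x_0$, $\|\Psi'(x_0)^{-1}\|\le\Lambda$, and $\|\Psi(x_0)\|\le1/(4\Lambda^3)$. Then Newton's method converges to a zero within $2\Lambda\|\Psi(x_0)\|$ of $x_0$, with error at most $2^{-2^k}$ after $k$ steps.

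## B Proof of Theorem 1 and Lemma 1

### B.1 The lower bound

Fix $Y\in\mathbb R^{q\times M}$ and $0<u\le1$. We first show that
$$
\Pr\big(s_k(Y+P)\le u\sigma,\ \|P\|\le3\sigma\big)\le(9/u)^{kM}(9u)^{kq}. \tag{3}
$$
Give $\mathbb R^{M\times k}$ the norm $\|V\|_*=\max\{\|V\|,\|YV\|/\sigma\}$. Let $\mathcal V$ be a maximal $u$-separated subset of $\{V:V^\top V=I,\ \|V\|_*\le4\}$. It has at most $(9/u)^{kM}$ elements.

On the event in (3), some $V$ with orthonormal columns has $\|(Y+P)V\|\le u\sigma$, and so $\|V\|_*\le4$. The nearest $V'\in\mathcal V$ then satisfies $\|(Y+P)V'\|\le5u\sigma$.

For fixed $V'$, the $k$ columns of $PV'$ are independent $\mathcal N(0,\sigma^2I_q/q)$ vectors. The unit ball has volume at most $(2\pi e/q)^{q/2}$. Each column therefore falls in a given ball of radius $5u\sigma$ with probability at most $(5\sqrt e\,u)^q\le(9u)^q$. A union bound proves (3).

Next cover $\{\|\theta\|\le R\}$ by a net of mesh $u\sigma/(2L_1)$, with at most $(5\kappa/u)^q$ points. If $s_k(\nabla F)\le u\sigma/2$ somewhere in the ball, then $s_k(\nabla F)\le u\sigma$ at a net point.

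Put $E=(k-1)q-kM$. Since $q\ge4M$ and $k\ge2$, we have $E\ge kq/4$. With $u=10^{-8}\kappa^{-q/E}$, summing (3) over the net gives at most
$$
(5\kappa)^q\,9^{k(q+M)}u^E\le(25\cdot9^5\cdot10^{-8})^{kq/4}\le e^{-kq}.
$$
Summing over $k\ge2$ and adding $\Pr(\|P\|>3\sigma)$ proves (1). Finally, $a_k-\frac1{k-1}=\frac{kM}{(k-1)E}\le\frac{4M}q$, which gives the remaining claims of part 1.

### B.2 Sharpness

Let $\chi$ be a smooth radial cutoff, equal to $1$ on the unit ball and $0$ outside radius $2$. Its first two derivatives are bounded by absolute constants. For a large absolute constant $C_1$, put $a=C_1\sigma/L_1$ and $u=7(8a/R)^{1/(k-1)}$. If $u>1$, then $F_0=0$ works, because $s_k(P)\le3\sigma$. So assume $u\le1$.

Choose a $u\sigma$-net $\{Q_i\}$ of the operator-norm ball of radius $3\sigma$ in $\mathbb R^{q\times(k-1)}$. It needs at most $(7/u)^{q(k-1)}=(R/8a)^q$ elements. By volume, the ball of radius $R/2$ contains that many $4a$-separated points $\theta_i$. Define
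$$
F_0(\theta)=\sum_i\chi\Big(\frac{\theta-\theta_i}a\Big)\Big(\frac{3\sigma}{2a}\|\theta-\theta_i\|^2,\ -Q_i^\top(\theta-\theta_i),\ 0,\dots,0\Big).
$$
The supports have disjoint interiors. For every unit $w$, the Hessian of $w^\top F_0$ has norm $O(\sigma/a)$. So $\nabla F_0$ is $L_1$-Lipschitz when $C_1$ is large.

Let $p_1$ be the first column of $P$, and choose $Q_i$ within $u\sigma$ of the next $k-1$ columns. At $\theta=\theta_i-ap_1/(3\sigma)$, the first column of $\nabla F$ vanishes. The next $k-1$ columns form a matrix of norm at most $u\sigma$. Hence $s_k(\nabla F(\theta))\le u\sigma$. ∎

### B.3 Proof of Lemma 1

Assume $m\ge2$, since $m=1$ is trivial. For $\|\theta\|\ge R$, Assumption 2 gives $\theta^\top J\lambda\ge\sigma\|\theta\|$. Then $\|J\lambda\|\ge\sigma>2\tau$, and (a) is vacuous.

For $\|\theta\|\le R$, we have $s_2(J)\ge s_A\,s_2(\nabla F)\ge4\sqrt m\,\tau$. Let $e$ be a least right singular vector of $J$. Every $w$ decomposes as $(e^\top w)e+w_\perp$ with $\|w_\perp\|\le\|Jw\|/s_2(J)$.

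For $w=\lambda$, this gives $|\mathbf 1^\top\lambda_\perp|\le\frac12$. Since $\mathbf 1^\top\lambda=1$ and $|e^\top\lambda|\le1$, we get $|\mathbf 1^\top e|\ge\frac12$. For $w\perp\mathbf 1$, it follows that $|e^\top w|\le2\sqrt m\|w_\perp\|$. Thus $\|w\|\le3\sqrt m\|w_\perp\|\le\|Jw\|/\tau$, which is (a).

For (b), apply (a) to $\lambda-\lambda'$ if $\|J\lambda\|\le2\tau$. Otherwise use $\|\lambda-\lambda'\|\le\sqrt2$. ∎

## C Proof of Theorem 2: convergence of Algorithm 1

Let $K\ge q,m,R'+3$, and let $K$ exceed a large absolute constant. Call $\phi$ *$K$-regular* if the following hold on $\mathcal B$.

- **(R1)** $\|J\|\le K$, and $J$ and each $\nabla^2\phi_i$ are $K$-Lipschitz.
- **(R2)** $\Phi(\theta)>\Phi(0)+1/K$ whenever $\|\theta\|\ge R'$.
- **(R3)** If $\|J\lambda\|\le2/K$ for some $\lambda\in\Delta$, then $\|Jw\|\ge\|w\|/K$ for every $w\perp\mathbf 1$ supported on $\{i:z_i\le1/K\}$.

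We first analyze a *forward experiment*. Here the problem at time $0$ is a fixed $K$-regular $\phi$, and $\Phi_u(\theta)=\Phi(\theta)+\zeta_u^\top\theta$. A common linear term changes neither the slacks nor the formula for the probe. For the analysis we continue Step 2 until time $3N$.

Normalize $\Phi(0)=0$ and put $V_u=\Phi_u(\theta_u)$. Let $\mathcal F_u$ be the history of the walk up to time $u$. Probabilities include the choice of $t$.

### C.1 Auxiliary lemmas

By (R1), each accepted step lowers $\Phi_u$ by at least $K\|d\|^2/2$. Therefore
$$
V_u\le\Phi_u(x)\quad\text{for every $x$ archived before round $u$.} \tag{4}
$$

Suppose $\|\zeta_u\|\le K^{-2}$. By (R2), every point of $\mathcal B$ with $\Phi_u\le0$ has norm below $R'$. Steps have length at most $2$, and accepted steps gain at least $\eta^2/(8K)$. So neither descent safeguard applies. The optimality conditions of the last subprogram give
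$$
\|J(\theta_u)\lambda_u+\zeta_u\|\le\eta,\qquad z_i(\theta_u)\le\eta\ \text{ whenever }\lambda_{u,i}>0. \tag{5}
$$
In particular (R3) applies at $\theta_u$. Passing to the adjoint gives the following.

**(E)** Let $\emptyset\ne I\subseteq\{i:z_i(\theta_u)\le1/K\}$, and let $|\delta_i|\le\delta$ for $i\in I$. The vectors $d$ for which $\delta_i+\nabla\phi_i(\theta_u)^\top d$ is constant over $I$ form an affine space of dimension $q-|I|+1$. Its shortest element has norm at most $K^2\delta$.

For $0\le j\le D+1$, let $h_j=\nu_j^2/\nu_{D+1}^2$. This is an integer at most $N$, and $h_j$ steps of the walk have covariance $\nu_j^2I_q$.

**Lemma 2 (Isolation and stability).** For each $j$, with probability at least $1-28K^{-3}$, both of the following hold.

1. Every $x$ archived by the end of round $t$ with $\|x-\theta_t\|\ge K^{13}\nu_j$ satisfies $\Phi_t(x)>V_t+K^{13}\nu_j^2$.
2. $\|\theta_t-\theta_{t-h_j}\|<K^{13}\nu_j$.

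*Proof.* Write $h=h_j$ and $\nu=\nu_j$. The walk is a martingale, so (4) makes $V_u$ a supermartingale. Also $V_0\le0$ and $\mathbb EV_{3N}\ge-K^2-K\,\mathbb E\|\zeta_{3N}\|\ge-2K^2$. When we average over $t$, each one-step decrease of $\mathbb EV_u$ is counted at most $h$ times. Hence
$$
\max\{\mathbb E(V_{t-h}-V_t),\ \mathbb E(V_t-V_{t+h})\}\le2K^2h/N=2K^{10}\nu^2. \tag{6}
$$

Condition on $t$ and $\mathcal F_t$, and suppose some $x$ violates claim 1. By (4), $V_{t+h}\le\min\{\Phi_{t+h}(\theta_t),\Phi_{t+h}(x)\}$. The difference $\Phi_{t+h}(x)-\Phi_{t+h}(\theta_t)$ is Gaussian. Its mean is at most $K^{13}\nu^2$, and its standard deviation is at least $K^{13}\nu^2$. So, for a standard normal $Z$,
$$
\mathbb E[V_t-V_{t+h}\mid t,\mathcal F_t]\ge K^{13}\nu^2\,\mathbb E(Z-1)_+\ge K^{13}\nu^2/13 .
$$
This conditional expectation is nonnegative in all cases. By (6), claim 1 fails with probability at most $26K^{-3}$.

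Next, $\Phi_t(\theta_{t-h})-V_t$ is nonnegative and has mean $\mathbb E(V_{t-h}-V_t)$. By (6) and Markov's inequality, it exceeds $K^{13}\nu^2$ with probability at most $2K^{-3}$. Otherwise claim 1, applied to $x=\theta_{t-h}$, gives claim 2. ∎

Let $\mathcal S$ be the event that $\max_{u\le3N}\|\zeta_u\|\le K^{-2}$ and that, for every $j$, Lemma 2 holds and $\|\zeta_t-\zeta_{t-h_j}\|\le K^2\nu_j$. The inequalities of Doob and Markov give
$$
\Pr(\mathcal S^c)\le(3+29(D+2))K^{-3}.
$$
Put $r_j=K^{16}\nu_j$, and count the nearly degenerate indices by
$$
n_j=\#\{i:\lambda_{t,i}\le2r_j\text{ and }z_i(\theta_t)\le2r_j\}.
$$

**Lemma 3 (Thinning).** For $0\le j<D$, we have $\Pr(\mathcal S\text{ and }n_{j+1}>n_j/\ln K)\le K^{-3}$.

*Proof.* Primes denote quantities at time $t'=t-h_j$. Condition on $t$ and $\mathcal F_{t'}$. We may assume $\|\zeta'\|\le K^{-2}$.

*Step 1: few sign patterns can occur.* On $\mathcal S$, the displacement $d_0=\theta_t-\theta'$ has norm at most $K^{13}\nu_j$. Slacks are $2K$-Lipschitz, so each changes by at most $r_j/2$. Thus $\lambda_t-\lambda'$ is supported on $\{i:z_i'\le1/K\}$. By (5),
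$$
\|J'(\lambda_t-\lambda')\|\le2\eta+K^2\nu_j+K^{14}\nu_j .
$$
So (R3) gives $\|\lambda_t-\lambda'\|\le r_j/2$.

Let $B=\{i:\lambda_i'\le r_j,\ z_i'\le r_j\}$. This set is known at time $t'$, and $|B|\le n_j$ on $\mathcal S$. At time $t$, partition the indices into
$$
I_+=\{i:\lambda_{t,i}>2r_{j+1}\},\qquad I_0=\{i:\lambda_{t,i}\le2r_{j+1},\ z_i(\theta_t)\le2r_{j+1}\},
$$
and the remainder $I_-$. Then $|I_0|=n_{j+1}$, the set $I_+$ is nonempty, and $\lambda_t$ vanishes on $I_-$.

An index with $\lambda'_i>r_j$ lies in $I_+$, and an index with $z_i'>r_j$ lies in $I_-$. So on $\mathcal S$ the partition belongs to a list of at most $3^{|B|}$ partitions known at time $t'$. Every listed partition has $z_i'\le r_j$ on $I=I_+\cup I_0$.

*Step 2: each pattern confines the tilt.* Let $\mathcal H'=\sum_i\lambda_i'\nabla^2\phi_i(\theta')$. For a listed partition, let $\mathcal L$ be the set of vectors $-J'\mu-\mathcal H'd$ such that

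- $\mu$ is supported on $I_+$ and $\mathbf 1^\top\mu=1$;
- $\phi_i(\theta')+\nabla\phi_i(\theta')^\top d$ is constant over $i\in I$.

By (E), $\mathcal L$ is an affine space, known at time $t'$, with
$$
\dim\mathcal L\le(|I_+|-1)+(q-|I|+1)=q-|I_0| .
$$
We claim that if $\mathcal S$ holds and this partition occurs, then
$$
\operatorname{dist}(\zeta_t,\mathcal L)\le K^4r_{j+1}=K^{-5}\nu_j. \tag{7}
$$

Note that $Kr_j^2\le r_{j+1}$ and $\eta\le r_{j+1}$. Write
$$
J(\theta_t)\lambda_t=J'\lambda_t+(J(\theta_t)-J')\lambda'+(J(\theta_t)-J')(\lambda_t-\lambda').
$$
Taylor's theorem and (5) give $\|\zeta_t+J'\lambda_t+\mathcal H'd_0\|\le3r_{j+1}$.

Move the mass of $\lambda_t$ on $I_0$ to one index of $I_+$. This gives an admissible $\mu$ with $\|J'(\mu-\lambda_t)\|\le4K^2r_{j+1}$.

For $i\in I$, the number $\phi_i(\theta')+\nabla\phi_i(\theta')^\top d_0$ is within $3r_{j+1}$ of $\Phi(\theta_t)$. By (E), some admissible $d$ has $\|d-d_0\|\le3K^2r_{j+1}$. Since $\|\mathcal H'\|\le K$, these three estimates prove (7).

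*Step 3: the union bound.* Conditionally, $\zeta_t\sim\mathcal N(\zeta',\nu_j^2I_q)$. Projecting onto $|I_0|$ orthonormal directions normal to $\mathcal L$ shows that (7) has probability at most $K^{-5|I_0|}$.

Let $k_0=\max\{1,|B|/\ln K\}$. The probability that (7) holds for some listed partition with $|I_0|\ge k_0$ is at most
$$
3^{|B|}K^{-5k_0}\le K^{(\ln3-5)k_0}\le K^{-3}.
$$
Otherwise, on $\mathcal S$, the integer $n_{j+1}$ is below $k_0$. It is then either zero or below $|B|/\ln K\le n_j/\ln K$. ∎

Since $n_0\le m<(\ln K)^D$ and $D\le1+\ln K$, we conclude that
$$
\Pr(\mathcal S\text{ and }n_D=0)\ge1-K^{-2}. \tag{8}
$$
On this event, put $I=\operatorname{supp}\lambda_t$. By (5),
$$
\lambda_{t,i}>2r_D\quad(i\in I),\qquad z_i(\theta_t)>2r_D\quad(i\notin I). \tag{9}
$$

**Lemma 4 (Curvature).** On the event in (8), $\mathcal H=\sum_i\lambda_{t,i}\nabla^2\phi_i(\theta_t)$ satisfies $d^\top\mathcal Hd\ge K^{-13}\|d\|^2$ for all $d\in\mathcal T$.

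*Proof.* Assume $\mathcal T\ne\{0\}$. By (E), the probe is defined and $\|d_1\|\le K^3\ell^2\le\ell$. As a shortest solution, $d_1$ is orthogonal to $\mathcal T$. Thus $\ell\le\|x_t-\theta_t\|\le2\ell$, and $x_t\in\mathcal B$.

By (9), only indices in $I$ can attain the maximum at $x_t$. For $i\in I$, Taylor's theorem shows that $\phi_i(x_t)$ is within $2K^4\ell^3$ of
$$
\phi_i(\theta_t)+\nabla\phi_i(\theta_t)^\top(x_t-\theta_t)+\tfrac{\ell^2}2e^\top\nabla^2\phi_i(\theta_t)e .
$$
This number does not depend on $i\in I$, so it equals its $\lambda_t$-average. Using (5),
$$
\Phi_t(x_t)-V_t\le2\eta\ell+\tfrac{\ell^2}2e^\top\mathcal He+2K^4\ell^3\le\ell^2\big(\tfrac12e^\top\mathcal He+K^5\ell\big).
$$
By Lemma 2 with $j=D+1$, the left side exceeds $K^{-13}\ell^2$. Since $K^5\ell\le K^{-13}/2$, we get $e^\top\mathcal He\ge K^{-13}$. ∎

### C.2 Proof of Theorem 2

**The Newton phase.** Work on the event in (8), and consider system (2) for the problem at time $t$. Its residual is at most $K\eta$, and its derivative is $K^{O(1)}$-Lipschitz nearby. The inverse derivative has norm $K^{O(1)}$, as one sees by solving the linearized system in this order:

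1. The equations for $\phi_I$ and (E) bound the component of $\delta\theta$ orthogonal to $\mathcal T$.
2. The last equation fixes $\mathbf 1^\top\delta\lambda$. Write $\delta\lambda=(\mathbf 1^\top\delta\lambda)\lambda_t+w$, so that $w\perp\mathbf 1$ and $J_Iw\perp\mathcal T$.
3. Projecting the first equation onto $\mathcal T$ and using Lemma 4 bounds the rest of $\delta\theta$.
4. The first equation and (R3) bound $w$. Any equation for $\phi_I$ then bounds $\delta y$.

For large $C_0$, the Newton–Kantorovich theorem gives a solution within $K^{O(1)}\eta$ of the starting point. By the choice of $\eta$, the inequalities (9) persist there with $r_D$ in place of $2r_D$.

The matrix $\mathcal H$ changes by at most $K^{O(1)}\eta$. By (R3), so does the orthogonal projection onto $\mathcal T$. Hence positive definiteness also persists, and the limit is a nondegenerate local optimum. Thus the forward experiment succeeds with probability at least $1-K^{-2}$ for every $K$-regular starting problem.

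**Regularity.** On the good event the smoothed $\phi$ is $K$-regular. Property (R1) follows from the choice of $K$, and (R3) follows from Lemma 1(a), since $K\ge1/\tau$. Beyond radius $R$, every $\phi_i$ increases radially at rate at least $\sigma$. So $\Phi\ge\Phi(0)+1$ beyond radius $R'$, which gives (R2).

**From the forward experiment to the input.** Let $v$ be the shortest solution of $Av=\mathbf 1$, so $\|v\|\le\sqrt M/s_A$. Algorithm 1 is the forward experiment started from the problem with noise matrix $P-\zeta_tv^\top$.

Given the walk and $t$, this matrix is a shifted Gaussian. Its total variation distance from the law of $P$ is at most $\|\zeta_t\|\,\|v\|\sqrt q/(2\sigma)\le K\|\zeta_t\|/2$. Since $\mathbb E\|\zeta_t\|\le\sqrt{2q}\,K^{-4}$, the two joint laws of the starting problem, the walk and $t$ differ by at most $K^{-2}$. The total failure probability is therefore at most $2e^{-q/2}+2K^{-2}$.

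**Cost.** There are at most $2N+1$ rounds. Each scans $O(N)$ archived points and solves $O(K^4/\eta^2)$ subprograms. Both $N$ and $1/\eta$ are $K^{O(D)}$. Newton's method needs $O(\log\log(1/\epsilon))$ steps. ∎

### C.3 Proof of Corollary 1

Let $\tilde f=f+p^\top\theta$. Use the $2q+1$ components $\tilde f$, $\tilde f-\varrho\theta_i$ and $\tilde f+\varrho(\theta_i-1)$, with $R'=2\sqrt q$. Except with probability $e^{-q/2}$, we have $\|p\|\le3$. Choose $\varrho=\mathrm{poly}(q)$ to exceed by $1$ both the oscillation of $\tilde f$ and $\|\nabla\tilde f\|_1$ on $\mathcal B$, for all $\|p\|\le4$. Let $K=\mathrm{poly}(q/\sigma)$ be large.

Property (R1) is clear. Property (R2) holds because $\|\theta\|\ge R'$ forces a violation of at least $1$. For (R3), the slacks of the two components for one coordinate sum to at least $\varrho$, so at most one of them is at most $1/K$. Hence $\|Jw\|\ge\varrho\|w\|/\sqrt{q+1}$ for the vectors $w$ in (R3).

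The proof of Theorem 2 now applies, with $p-\zeta_t$ in place of $P-\zeta_tv^\top$. An infeasible stationary point of $\Phi$ would have $\|\nabla\tilde f\|_1=\varrho$, which is impossible. So the limit is feasible, and it is a strict local minimizer on the box. Its face is given by $\operatorname{supp}\lambda_t$, and one linear solve on that face computes it exactly. ∎

## D Proof of Theorem 3: convergence of Algorithm 2

### D.1 Auxiliary lemmas

Fix an iteration and drop its index. Write $\nabla\psi$ for $\nabla_\lambda\psi$, and put $d=J\lambda$ and $S=\|d\|+\|d^*\|$. Let $\varepsilon=(\tilde d-d,\ \tilde y-\nabla\psi(\lambda;\theta))$ be the estimation error. Conditionally on the past, put $\mathsf b=\|\mathbb E_t\varepsilon\|$ and $\mathsf v=\mathbb E_t\|\varepsilon\|^2$. Below, $C$ denotes constants with the dependence stated in Theorem 3.

For $\mu\in\Delta$, the map $\theta\mapsto\nabla\psi(\mu;\theta)=J^\top J\mu-\beta\phi$ is Lipschitz with constant $\bar L=102L_0L_1$. Set
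$$
\iota=\frac1{2000},\qquad\omega=\frac{\bar L}{\iota\tau^2},\qquad\alpha=\frac{\iota\tau\gamma}{\omega}.
$$
This fixes $c_1=\iota^2/102$. Let $\mathcal G=\{(x,\mu):\mu\in\arg\min_\Delta\psi(\cdot\,;x)\}$, which is closed, and define
$$
W(\theta,\lambda)=\min_{(x,\mu)\in\mathcal G}\ \|\lambda-\mu\|^2+\omega^2\|\theta-x\|^2\le2 .
$$

**Lemma 5 (Tracking).** $\mathbb E_tW_{t+1}\le W_t-\frac\gamma2\|d-d^*\|^2+10\iota\gamma S^2+C\gamma(\mathsf b^2+\gamma\mathsf v)$.

*Proof.* Let $(x,\mu)$ attain the minimum. Since $(\theta,\lambda^*)\in\mathcal G$, Lemma 1(b) gives
$$
\max\{\|\lambda-\mu\|,\ \omega\|\theta-x\|\}\le\|\lambda-\lambda^*\|\le S/\tau. \tag{10}
$$
Hence $r=\nabla\psi(\mu;\theta)-\nabla\psi(\mu;x)$ has norm at most $\iota\tau S$. Adding the optimality conditions of $\mu$ at $x$ and of $\lambda^*$ at $\theta$ gives
$$
\|J(\mu-\lambda^*)\|^2\le\|r\|\,\|\mu-\lambda^*\|\le2\iota S^2.
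$$
Therefore
$$
\|J(\lambda-\mu)\|^2\ge\tfrac12\|d-d^*\|^2-2\iota S^2. \tag{11}
$$

Put $y=\nabla\psi(\lambda;\theta)-\nabla\psi(\mu;x)=J^\top J(\lambda-\mu)+r$. We have $\mu=\Pi_\Delta(\mu-\gamma\nabla\psi(\mu;x))$, and the projection is nonexpansive. Using $(x,\mu)$ as a competitor in $W_{t+1}$, together with (10) and $\alpha\omega=\iota\tau\gamma$, gives
$$
\begin{aligned}
\mathbb E_tW_{t+1}\le W_t&-2\gamma(\lambda-\mu)^\top y+2\gamma S\mathsf b/\tau+2\gamma^2(\|y\|^2+\mathsf v)\\
&+2\iota\gamma S(S+\mathsf b)+2\iota^2\tau^2\gamma^2(S^2+\mathsf v).
\end{aligned}
$$
Moreover,
$$
(\lambda-\mu)^\top y\ge\|J(\lambda-\mu)\|^2-\iota S^2,\qquad\|y\|^2\le2L_0^2\|J(\lambda-\mu)\|^2+2\iota^2\tau^2S^2 .
$$
By Young's inequality, the two terms containing $\mathsf b$ total at most $2\iota\gamma S^2+C\gamma\mathsf b^2$. Now use $\gamma\le1/(4L_0^2)$, $\tau\le L_0$ and (11). ∎

Let $U(\theta)=\min_x\{\Phi(x)+\frac\beta2\|x-\theta\|^2\}$ be the Moreau envelope. It is bounded below by Assumption 2.

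**Lemma 6 (Descent).** $\mathbb E_tU(\theta_{t+1})\le U(\theta)-\frac\alpha2\|d^*\|^2+2\alpha\|d-d^*\|^2+2\iota\alpha S^2+C\alpha(\mathsf b^2+\gamma\mathsf v)$.

*Proof.* Let $\hat x$ attain $U(\theta)$, and put $g=\beta(\theta-\hat x)$. The point $\theta-d^*/\beta$ minimizes the same expression with each $\phi_i$ linearized at $\theta$. That model is $\beta$-strongly convex, and its error at $x$ is at most $\frac{L_1}2\|x-\theta\|^2$. Comparing the two minimizers, as in [19], gives
$$
\|g-d^*\|^2\le\frac{L_1}\beta\big(\|g\|^2+\|d^*\|^2\big).
$$
Since $\beta=100L_1$, we get $\|g-d^*\|\le\|d^*\|/4$. Consequently
$$
g^\top d\ge\tfrac34\|d^*\|^2-\tfrac54\|d^*\|\,\|d-d^*\|\ge\tfrac12\|d^*\|^2-2\|d-d^*\|^2 .
$$
Using $\hat x$ as a competitor in $U(\theta_{t+1})$ gives
$$
\mathbb E_tU(\theta_{t+1})\le U(\theta)-\alpha g^\top d+\alpha\|g\|\mathsf b+\beta\alpha^2(S^2+\mathsf v).
$$
Finally, $\beta\alpha\le\iota$ and $\|g\|\mathsf b\le\iota S^2+\mathsf b^2/\iota$. ∎

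### D.2 Proof of Theorem 3

Let $\mathbb V=U+(5\alpha/\gamma)W$. We have $S^2\le5(\|d^*\|^2+\|d-d^*\|^2)$, so Lemmas 5 and 6 give
$$
\mathbb E_t\mathbb V_{t+1}\le\mathbb V_t-\big(\tfrac1{10}-52\iota\big)\alpha S_t^2+C\alpha(\mathsf b_t^2+\gamma\mathsf v_t).
$$
The coefficient $\frac1{10}-52\iota$ exceeds $\frac1{20}$. Summing over $t$,
$$
\mathcal E_T\le\frac1T\sum_{t<T}\mathbb ES_t^2\le\frac C{\gamma T}+\frac CT\sum_{t<T}\mathbb E(\mathsf b_t^2+\gamma\mathsf v_t). \tag{12}
$$
With exact evaluations, $\mathsf b=\mathsf v=0$, which proves part 1. With double sampling, $\mathsf b=0$ and $\mathsf v\le C$, which proves part 2.

For part 3, estimate $(\phi,J)$ afresh from $b_1$ samples every $b_2$ iterations. In between, add the mean of $C_2b_2$ sampled differences between $\theta_t$ and $\theta_{t-1}$. To form $\tilde d_t$ and $\tilde y_t$, project a copy of the Jacobian estimate in Frobenius norm onto $\{\|X\|\le L_0\}$, and substitute the estimates into $J\lambda$ and $\nabla\psi$.

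Within an epoch the error of the unprojected estimate is a martingale. Therefore
$$
\mathbb E\|\varepsilon_t\|^2\le\frac C{b_1}+\frac C{C_2b_2}\sum_{u}\mathbb E\|\theta_{u+1}-\theta_u\|^2,
$$
where $u$ ranges over the earlier iterations of the epoch. Also $\|\theta_{u+1}-\theta_u\|^2\le2\alpha^2(S_u^2+\|\varepsilon_u\|^2)$. Summing over $t$,
$$
\sum_{t<T}\mathbb E\|\varepsilon_t\|^2\le\frac{CT}{b_1}+\frac C{C_2}\sum_{t<T}\mathbb E(S_t^2+\|\varepsilon_t\|^2).
$$
Since $\mathsf b^2\le\mathsf v$, a large $C_2$ lets us absorb the last sum here and in (12). This gives $\mathcal E_T\le C(1/T+1/b_1)$.

Taking $T,b_1=\Theta(\epsilon^{-2})$ and $b_2=\lceil1/\epsilon\rceil$ uses $O(\epsilon^{-3})$ samples. For an average of $n$ terms, refresh exactly and take $b_2=\lceil\sqrt n\rceil$. The term $1/b_1$ then disappears, and the cost is $O(n+\sqrt n\,\epsilon^{-2})$. ∎
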